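# Zeroth-Order Flatness Bounds First-Order Flatness in Neural Networks up to a Sharp Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient norm Aware Minimization (GAM) penalizes the largest gradient norm in a ball of weights. This first-order flatness dominates the zeroth-order flatness of sharpness-aware minimization (SAM), and for general functions no reverse inequality holds. We ask how far apart the two can be when the function is the training loss of a neural network. For the square loss we determine the worst ratio of first-order flatness at radius $\rho$ to zeroth-order flatness at radius $2\rho$, taken over minima of zero loss. Up to absolute constants it is
$$\min\{K^{1/4},\,n^{1/4},\,m^{1/6}\}\cdot\sqrt{D-1}\,M^{D-2}.$$
Here the ReLU network has $K$ outputs, $n$ samples, depth $D$, hidden layers of norm at most $M$, and $m$ units in its last hidden layer. With two layers and one output the ratio is thus an absolute constant, for all widths, weights, data and radii. We also obtain the exact order for cross-entropy with smoothed labels, and a bound on the top Hessian eigenvalue that needs no Taylor approximation and is optimal for two layers.

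## 1. Introduction

Flatness of the training loss is widely used as a proxy for generalization [3]. SAM [2] measures it by the largest increase of the loss in a ball, $R^{(0)}_\rho$. Zhang et al. [1] proposed to use the largest slope in the ball times the radius, $R^{(1)}_\rho$, and proved that $R^{(0)}_\rho\le R^{(1)}_\rho$. Their motivating picture is a valley with low, steep ripples, which only the second measure detects.

That picture shows an arbitrary function of one variable, whereas a training loss has structure. *How much stronger can first-order flatness be for a neural network?*

Slices of the landscape cannot answer this question. With $\sigma$ the ReLU, the two-unit network $T\sigma(b_1)-T\sigma(b_2-1/T)$ stays in $[0,1]$ on the line $b_1=b_2$, although its slope there is of order $T$. But moving $b_1$ alone changes the output by order $T\rho$. We show that this is a general mechanism: a steep direction forces a large loss when only a suitable subset of the units is moved. The difficulty is that one subset must serve all samples and all outputs. The exact cost of that requirement produces the exponents $1/4$ and $1/6$.

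Our contributions are the following.

- We reverse the inequality of [1] at every point of weight space, so the GAM objective lies between multiples of two SAM objectives.
- We show that the factor is optimal simultaneously in outputs, samples, width, depth, weight norm and ratio of radii. The extremal networks come from finite affine planes.
- We bound the top Hessian eigenvalue by zeroth-order flatness at a finite radius. For two layers the optimal loss in terms of $K$ is $\sqrt K$, and first-order flatness suffers the same loss.
- For cross-entropy we show that the ratio is governed by the smallest label probability.

## 2. Related Works

**Measures of flatness.** Besides the inequality above, [1, Lemma 4.1] identifies $R^{(1)}_\rho/\rho^2$ with the top Hessian eigenvalue when the loss is exactly quadratic on the ball. Wen et al. [4] and Josz [5] relate worst-case variation to this eigenvalue for smooth losses as the radius tends to zero. Our bounds hold at a fixed radius, where the ball may contain any number of kinks. Czarnecki et al. [6] show that slices of the loss of a deep network can approximate any pattern, which is another reason that slices do not suffice.

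**Bounding gradients by values.** Kellogg's Markov inequality [7] bounds the gradient of a polynomial on a ball by its supremum, with a factor depending on the degree. For nonnegative smooth functions there are self-bounding inequalities [8], and estimates of this kind are used to analyze SAM on shallow networks [9]. ReLU losses are neither polynomial nor smooth in the weights. Layerwise perturbation bounds [10] do apply, but they involve the norms of all layers, even at depth two. We use that recursion only below the last hidden layer. We know of no earlier sharp reverse comparison of the two flatness measures for ReLU networks.

**Tools.** The Gaussian sign rounding in Lemma B.1 comes from proofs of Grothendieck's inequality [11, 12]. The vectors in Lemma 5.1 are the mutually unbiased bases of Wocjan and Beth [13]. The entropy estimate in Appendix B.5 is classical [14].

## 3. Preliminaries

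**Notations.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $B(\theta,\rho)$ for an open ball. The letter $C$ denotes absolute constants, and $\asymp$ means equality up to absolute constant factors. A network of depth $D\ge2$ is
$$h_0=x,\qquad h_l=\sigma(W_lh_{l-1}+b_l)\quad(1\le l\le D-1),\qquad f_\theta(x)=Ah_{D-1}+c\in\mathbb R^K .$$
The parameter $\theta$ collects all weights and biases. The columns of $A$ are $a_1,\dots,a_m$. The matrix $F(\theta)\in\mathbb R^{n\times K}$ has rows $F_i(\theta)=f_\theta(x_i)$. Except in Section 4.3, the loss is $\hat L(\theta)=\frac12\|F(\theta)-Y\|^2$.

**Definition 3.1.** A network with its data is *admissible* on a set of parameters in either of two cases.

1. $D=2$ and $\sigma$ is convex.
2. $D\ge3$, all $\|x_i\|\le1$, and $\sigma$ is convex, nondecreasing and 1-Lipschitz with $\sigma(0)=0$. Moreover, for a given $M\ge2$ and throughout the set, $\|[W_l\ b_l]\|_{\rm op}\le M$ for $l\le D-2$ and $\|W_{D-1}\|\le M$.

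The output layer is never restricted. We put
$$\kappa=\min\{K^{1/4},n^{1/4},m^{1/6}\},\qquad G=\sqrt{D-1}\,M^{D-2},$$
so that $G=1$ for two layers.

### 3.1. The Two Flatness Measures

Following [1], define
$$L^{\rm sam}_\rho(\theta)=\sup_{B(\theta,\rho)}\hat L,\qquad R^{(0)}_\rho=L^{\rm sam}_\rho-\hat L,\qquad R^{(1)}_\rho(\theta)=\rho\operatorname*{ess\,sup}_{B(\theta,\rho)}\|\nabla\hat L\|.$$
The maps $F$ and $\hat L$ are locally Lipschitz. Their one-sided directional derivatives, written $F'(\theta;v)$ and $\hat L'(\theta;v)$, exist and obey the chain rule. Hence $R^{(1)}_\rho/\rho$ is both the Lipschitz constant of $\hat L$ on the ball and the supremum of $|\hat L'|$ over its points and unit directions.

**Definition 3.2.** For $\mu\ge1$, let $\operatorname{Gap}(\mu)$ be the supremum of $R^{(1)}_\rho(\theta)/R^{(0)}_{\mu\rho}(\theta)$, with $0/0=0$. It is taken over all $\rho>0$, all depth-$D$ networks with at most $K$ outputs, $n$ samples and $m$ last hidden units, and all $\theta$ with $\hat L(\theta)=0$, subject to admissibility on $B(\theta,\mu\rho)$.

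## 4. Reverse Inequalities for Flatness

Section 4.1 determines the gap for the square loss. Section 4.2 treats the Hessian, and Section 4.3 treats cross-entropy. All lower bounds are realized by ReLU networks. Proofs are in Appendix B.

### 4.1. The Exact Gap

**Theorem 4.1.** (i) At every $\theta$ such that the network is admissible on $B(\theta,2\rho)$,
$$R^{(1)}_\rho(\theta)\le56\,\kappa G\,L^{\rm sam}_{2\rho}(\theta).$$
(ii) For all $K,n,m\ge1$ and $D,M,\mu\ge2$,
$$\operatorname{Gap}(\mu)\asymp\min\{\nu,\nu^2\},\qquad \nu=\kappa G/\mu .$$
In particular, $\operatorname{Gap}(2)\asymp\kappa G$.

*Remark.* Together with [1, Proposition 4.2], part (i) bounds the GAM objective with weight $\alpha>0$ on both sides:
$$\min\{1,\alpha\}\,L^{\rm sam}_\rho\le\hat L+\alpha R^{(1)}_\rho\le(1+56\alpha\kappa G)\,L^{\rm sam}_{2\rho}.$$
For a two-layer network with one output, every steep ripple is therefore visible to the SAM objective at twice the radius. The same holds for any number of outputs at batch size one. From depth three on, the gap is unbounded as $M$ grows, even with one sample and one output.

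Some enlargement of the radius is necessary. At depth two its cost is additive, because it can be charged to at most three units.

**Proposition 4.2.** For $D=2$ and $0<\varepsilon\le1$, we have $\operatorname{Gap}(1+\varepsilon)\asymp\kappa+1/\varepsilon$.

### 4.2. Comparison with the Hessian

**Theorem 4.3.** Suppose that $\hat L(\theta)=0$, that $\hat L$ is twice differentiable at $\theta$, and that the network is admissible on $B(\theta,\rho)$. Then
$$\lambda_{\max}\big(\nabla^2\hat L(\theta)\big)\le C\kappa^2G^2\,\frac{R^{(0)}_\rho(\theta)}{\rho^2}.$$
For $D=2$ the factor $\kappa^2$ has optimal order. If $D=2$ and $n$ is unrestricted, the optimal factor has order $\min\{K^{1/2},m^{1/3}\}$ even when $R^{(0)}_\rho$ is replaced by $R^{(1)}_\rho$.

*Remark.* For two layers this removes the Taylor hypothesis from the eigenvalue bound in [1, Lemma 4.1], and it identifies the price of doing so.

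### 4.3. Cross-Entropy

Let $K\ge2$ and $0<\eta\le1/K$. Suppose each label $y_i$ is a probability vector with all entries at least $\eta$. Label smoothing of strength $\varepsilon$ gives $\eta=\varepsilon/K$. Take
$$\hat L(\theta)=\sum_i\mathrm{KL}\big(y_i\,\|\operatorname{softmax}F_i(\theta)\big),$$
which is the cross-entropy minus a constant.

**Theorem 4.4.** If the network is admissible on $B(\theta,2\rho)$, then
$$R^{(1)}_\rho(\theta)\le\frac{128\,G}{\eta}\,L^{\rm sam}_{2\rho}(\theta).$$
For this loss, $\operatorname{Gap}(2)\asymp G/\eta$ for all $n,m\ge1$.

Thus the gap diverges as the labels become one-hot, even for a single hidden unit.

## 5. Extremal Networks

The lower bounds use a configuration of output weights and a network that realizes a prescribed pattern of preactivations. Both are constructed in Appendix A.

### 5.1. The Output Weights

Absolute values and positive parts of vectors are taken entrywise.

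**Lemma 5.1.** For each $q\in\{1,2,4,\dots\}$ there are $m_q$ vectors $a_j\in\{0,\pm1\}^{q^2}$, with $m_1=1$ and $q^3\le m_q\le2q^3$, such that:

1. $\sum_ja_ja_j^\top=(m_q/q)I$.
2. The map $U\psi=\sum_j\psi_j|a_j|a_j^\top$ satisfies $\|U\psi\|\le\sqrt2\,q\|\psi\|$.
3. The matrix $V=\sum_j(a_j)_+a_j^\top$ satisfies $\|V\|\ge m_q/2$.

The map $U$ will describe the response to large perturbations, and $V/\sqrt{m_q}$ the response to small ones. The second is larger by a factor of order $\sqrt q$.

### 5.2. The Hidden Layers

**Lemma 5.2.** Fix $z\in\mathbb R^{n\times m}$, vectors $a_1,\dots,a_m\in\mathbb R^K$, and $D,M\ge2$. For small $\delta>0$ put $r=\delta^D$ and $x_i=\delta e_i$. There is a depth-$D$ ReLU network with parameter $\theta$, output weights $a_j/r$ and arbitrary output bias that is admissible on $B(\theta,r)$ and has the following properties.

(a) For every $\theta'\in B(\theta,r)$ there are $t\in\mathbb R^m$ with $\|t\|\le1$ and $\zeta\ge0$ such that the last hidden preactivations are $r(z_{ij}+t_j-\zeta+O(\delta))$, and
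$$F_i(\theta')-F_i(\theta)=\sum_j\big[\sigma(z_{ij}+t_j-\zeta)-\sigma(z_{ij})\big]a_j+O(\delta).$$
The errors are uniform on the ball. If $D=2$, then $\zeta=0$.

(b) There is a unit direction $v$ in the hidden layers such that, at $\theta+rpv$ with $0\le p<1$, these preactivations equal $r(z_{ij}-s(p))$. Here $s$ is a polynomial with $s(0)=0$ and $s'(p)\ge G/(3\sqrt m)$.

## 6. Discussions

We have identified what lets first-order flatness exceed zeroth-order flatness at twice the radius. Many outputs contribute at most a fourth root. Each layer beyond the second contributes a factor of the weight norm. Cross-entropy contributes the inverse of the smallest label probability.

The results have two limitations. First, they compare the exact objectives in the worst case. The extremal networks have small inputs and large output weights, and we do not claim that training finds them or that the one-step SAM and GAM algorithms behave alike. Second, the upper bounds use convexity of the activation, so they leave open activations such as GELU.

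## A. Omitted Details in Section 5

### A.1. Construction for Lemma 5.1

For $q=1$ take $a_1=1$. For $q\ge2$, index the coordinates by the points of the affine plane $\mathbb F_q^2$. On each of its $q(q+1)$ lines place each row of the Sylvester–Hadamard matrix of order $q$, and extend by zero. This gives $m_q=q^2(q+1)$ vectors.

The vectors of one line contribute $q$ times the coordinate projection onto that line to $\sum_ja_ja_j^\top$. Each point lies on $q+1$ lines, which proves property 1.

The Gram matrix of $U$ has entries $\langle|a_j|,|a_k|\rangle\langle a_j,a_k\rangle$. If $j\ne k$ and $\langle a_j,a_k\rangle\ne0$, the supports are distinct intersecting lines, so the first factor is 1. The Gram matrix therefore equals $(\langle a_j,a_k\rangle)_{j,k}+(q^2-q)I$. By property 1, its operator norm is $q(q+1)+q^2-q=2q^2$. This proves property 2.

Each Sylvester row has at least $q/2$ positive entries. Hence $q\|V\|\ge\operatorname{tr}V\ge m_qq/2$, which is property 3. ∎

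### A.2. Construction for Lemma 5.2

Fix $\beta<M$ close to $M$. Weights and hidden biases not mentioned below are zero.

- Each of the layers $1,\dots,D-2$ has $n$ *carriers*, joined to the previous carriers or to the input by $\delta I$. Last hidden unit $j$ receives weight $\delta z_{ij}$ from carrier $i$, or from input coordinate $i$ if $D=2$.
- If $D\ge3$, layer $D-2$ also has a *gate*, joined to every last hidden unit with weight $-\beta/\sqrt m$.
- If $D\ge4$, each of the layers $1,\dots,D-3$ also has two *amplifiers*. Those in layer 1 have bias $\beta/\sqrt2$, consecutive pairs are joined by $\beta I_2$, and the last pair feeds the gate with weights $(\beta/\sqrt2)(1,-1)$.

At $\theta$ the gate outputs zero, so the last hidden preactivations are $rz_{ij}$. On the ball, all layer norms in Definition 3.1 are at most $\beta+O(\delta)$. The network is therefore admissible.

*Property (a).* On the ball every hidden activation changes by $O(r)$, and the inputs, carriers and gate have size $O(\delta)$. Undoing the perturbation of all weights leaving these three kinds of nodes changes each preactivation by $O(r\delta)$.

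After this is done, the gate no longer depends on the sample. It contributes a common amount $-r\zeta\le0$ to all last hidden preactivations. The carriers contribute $rz_{ij}+O(r\delta)$, and the bias contributes $rt_j$ with $\|t\|\le1$. Perturbing the output layer changes $F$ by a further $O(r)$. This proves (a).

*Property (b).* For $D=2$, lower all hidden biases equally, which gives $s(p)=p/\sqrt m$. For $D=3$, raise the bias of the gate, which gives $s(p)=\beta p/\sqrt m$.

For $D\ge4$, the gate preactivation is $\pi_1\cdots\pi_{D-2}-\beta^{D-2}/2$, where the $\pi_l$ are the bias and weights along the first amplifier chain. Each partial derivative of the product is at least $\beta^{D-3}/2$, and remains so as the $\pi_l$ increase. Raising them equally gives
$$s'(p)\ge\frac{\sqrt{D-2}\,\beta^{D-2}}{2\sqrt m}.$$
In all three cases $s'\ge G/(3\sqrt m)$ once $\beta$ is close enough to $M$. ∎

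## B. Proofs

### B.1. Two Lemmas

Let $N\le N^*$ be seminorms on $\mathbb R^{n\times K}$. Say that the pair has *selection constant* $\gamma$ if
$$N\Big(\sum_{j=1}^mu_ja_j^\top\Big)\le\gamma\max_{J\subseteq[m]}N^*\Big(\sum_{j\in J}w_ja_j^\top\Big)\tag{1}$$
for all $a_j\in\mathbb R^K$ and all $u_j,w_j\in\mathbb R^n$ whose entries satisfy $|u_{ij}|\le w_{ij}$. The signs on the left may depend on the sample $i$, while the subset on the right may not.

**Lemma B.1.** (i) The pair $N=N^*=\|\cdot\|$ has selection constant $4\kappa$.

(ii) Let $d_i\ge0$, let $P$ subtract the mean from a vector in $\mathbb R^K$, and put $N_p(H)=\sum_id_i\|PH_i\|_p$. The pair $(N_\infty,N_1)$ has selection constant 2.

*Proof.* Put $X=\sum_ju_ja_j^\top$, and let $\omega$ be the maximum in (1). For any $\epsilon_j\in\{0,\pm1\}$ we have $N^*(\sum_j\epsilon_jw_ja_j^\top)\le2\omega$.

(i) We first show that, for every orthogonal projection $\Pi$ of rank $k$,
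$$\|X\Pi\|^2\le2\pi\sqrt k\,\omega^2.\tag{2}$$
Put $\bar a_j=\Pi a_j$, omit zero vectors, and let $Q_i=\sum_jw_{ij}\bar a_j\bar a_j^\top/\|\bar a_j\|$. This matrix is positive semidefinite of rank at most $k$. For a unit vector $e$, Cauchy–Schwarz gives
$$\langle\Pi X_i,e\rangle^2\le\Big(\sum_jw_{ij}|\langle\bar a_j,e\rangle|\Big)^2\le(\operatorname{tr}Q_i)\,e^\top Q_ie\le\sqrt k\,\|Q_i\|^2.$$
Let $g$ be a standard Gaussian vector, and set $\epsilon_j=\operatorname{sign}\langle g,\bar a_j\rangle$ and $Z_i=\sum_j\epsilon_jw_{ij}\bar a_j$. Then $\mathbb E[Z_ig^\top]=\sqrt{2/\pi}\,Q_i$. The coordinates of $g$ are orthonormal in $L^2$, so Bessel's inequality gives $\|Q_i\|^2\le\frac\pi2\mathbb E\|Z_i\|^2$. The signs do not depend on $i$, so $\sum_i\|Z_i\|^2\le4\omega^2$. This proves (2).

Projecting onto the row space of $X$ gives $\|X\|^2\le2\pi\min\{K,n\}^{1/2}\omega^2$.

For the bound in $m$, let $\Pi$ project onto the eigenspaces of $\sum_ja_ja_j^\top/\|a_j\|^2$ with eigenvalue above $m^{1/3}$. This matrix has trace at most $m$, so $k\le m^{2/3}$. On the orthogonal complement, with independent uniform signs $\epsilon_j$,
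$$\|X(I-\Pi)\|^2\le m^{1/3}\sum_{i,j}w_{ij}^2\|a_j\|^2=m^{1/3}\,\mathbb E\Big\|\sum_j\epsilon_jw_ja_j^\top\Big\|^2\le4m^{1/3}\omega^2.$$
Adding (2) gives $\|X\|^2\le(2\pi+4)m^{1/3}\omega^2$. The two bounds imply (i).

(ii) Let $g$ be uniform on $\{\pm1\}^K$, and set $\epsilon_j=\operatorname{sign}\langle g,Pa_j\rangle$. Since $\|h\|_1\ge\langle g,h\rangle$ and $\mathbb E|\langle g,h\rangle|\ge\|h\|_\infty$,
$$2\omega\ge\mathbb E\,N_1\Big(\sum_j\epsilon_jw_ja_j^\top\Big)\ge\sum_{i,j}d_iw_{ij}\|Pa_j\|_\infty\ge N_\infty(X).\qquad∎$$

**Lemma B.2.** Let $(N,N^*)$ have selection constant $\gamma$, and let the network be admissible at $\theta'$. For every $s>0$ and unit vector $v$,
$$s\,N\big(F'(\theta';v)\big)\le(2+3\gamma G)\,\Omega,\qquad\Omega=\max_{\|\xi\|\le s}N^*\big(F(\theta'+\xi)-F(\theta')\big).$$

*Proof.* All weights are taken at $\theta'$. Let $z_{ij}$ be the preactivation of last hidden unit $j$ on sample $i$. Write its derivative along $sv$ as $p_{ij}+\tilde p_{ij}$, where $p_{ij}$ comes from layer $D-1$ and $\tilde p_{ij}$ from the layers below. Then $sF'(\theta';v)$ is the sum of the following three terms.

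*The output layer.* Since $F$ is affine in this layer, its contribution is an increment of $F$ over a perturbation of norm at most $s$. Its seminorm is at most $\Omega$.

*The last hidden layer.* This term has rows $\sum_j\sigma'(z_{ij};p_{ij})a_j$. Convexity gives
$$\sigma(z)-\sigma(z-p)\le\sigma'(z;p)\le\sigma(z+p)-\sigma(z).$$
Equivalently,
$$\sigma'(z;p)=\frac{\sigma(z+p)-\sigma(z-p)}2+u,\qquad|u|\le w:=\frac{\sigma(z+p)+\sigma(z-p)}2-\sigma(z).$$
Let $v_J$ be the restriction of $v$ to the incoming weights and biases of the last hidden units in $J$. The central differences sum to $\frac12[F(\theta'+sv_{[m]})-F(\theta'-sv_{[m]})]$, which contributes at most $\Omega$. Moreover,
$$\sum_{j\in J}w_ja_j^\top=\tfrac12\big[F(\theta'+sv_J)+F(\theta'-sv_J)\big]-F(\theta').$$
By (1), the remainders $u$ contribute at most $\gamma\Omega$.

*The lower layers, if $D\ge3$.* Induction on $l$ gives
$$1+\|h_l\|^2\le M^{2l}\Big(2+\sum_{k=1}^lM^{-2k}\Big)\le4M^{2l}.$$
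Let $v^{(l)}$ be the part of $v$ in layer $l$, and let a dot denote the derivative along $v$. Then $\|\dot h_l\|\le M\|\dot h_{l-1}\|+2M^{l-1}\|v^{(l)}\|$. Hence $\|\dot h_{D-2}\|\le2\sqrt{D-2}\,M^{D-3}$.

Let $t_j$ be $s/M$ times the norm of row $j$ of $W_{D-1}$. Then $\|t\|\le s$ and $|\tilde p_{ij}|\le2Gt_j$. Since $\sigma$ is convex and nondecreasing,
$$|\sigma'(z_{ij};p_{ij}+\tilde p_{ij})-\sigma'(z_{ij};p_{ij})|\le\sigma'(z_{ij};1)\,|\tilde p_{ij}|\le2G\big[\sigma(z_{ij}+t_j)-\sigma(z_{ij})\big].$$
Take the last bracket as $w_{ij}$. Then $\sum_{j\in J}w_ja_j^\top$ is the increment of $F$ when the bias of each unit $j\in J$ is raised by $t_j$. By (1), this term contributes at most $2G\gamma\Omega$.

The total is at most $(2+\gamma+2\gamma G)\Omega$, and $G\ge1$. ∎

### B.2. Proof of Theorem 4.1

**Upper bounds.** Suppose the network is admissible on $B(\theta,r)$, and put $\mathcal L=L^{\rm sam}_r(\theta)$. On this ball $\|F-Y\|\le\sqrt{2\mathcal L}$. Apply Lemmas B.1(i) and B.2 at each $\theta'\in B(\theta,r/2)$, with $s=r/2$ and $\Omega\le2\sqrt{2\mathcal L}$. They show that $F$ is Lipschitz on $B(\theta,r/2)$ with constant
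$$\Lambda=56\,\kappa G\sqrt{2\mathcal L}/r.\tag{3}$$
Take $r=\mu\rho$. Since $|\hat L'|\le\|F-Y\|\,\|F'\|$, we get $R^{(1)}_\rho\le\rho\Lambda\sqrt{2\mathcal L}=112\,\nu\mathcal L$. With $\mu=2$ this is (i).

If $\hat L(\theta)=0$, then also $\|F-Y\|\le\rho\Lambda$ on $B(\theta,\rho)$. Hence $R^{(1)}_\rho\le(\rho\Lambda)^2\le C\nu^2\mathcal L$, which completes the upper bound in (ii).

**Lower bound.** Let $q$ be the largest power of two with $q^2\le\min\{K,n\}$ and $m_q\le m$. By maximality, either $4q^2>\min\{K,n\}$ or $16q^3>m$. In both cases $\kappa^2\le3q$.

Use $q^2$ samples, $q^2$ outputs and the vectors of Lemma 5.1. Write $a_{ji}$ for entry $i$ of $a_j$. Apply Lemma 5.2 with
$$\tau=\frac q{m_q},\qquad z_{ij}=\begin{cases}\tau a_{ji},&a_{ji}\ne0,\\-2,&a_{ji}=0,\end{cases}$$
and set $Y=F(\theta)$ and $\rho=r/\mu$.

We first bound the loss on $B(\theta,r)$. The increments of $\sigma$ from $\tau$ and from $-\tau$ are
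$$\phi_+(t)=\max\{t,-\tau\},\qquad\phi_-(t)=\max\{t-\tau,0\}.$$
Let $\psi_j$ and $\chi_j$ be the values of $(\phi_++\phi_-)/2$ and $(\phi_+-\phi_-)/2$ at $t_j-\zeta$. Then $|\psi_j|\le\tau+|t_j|$ and $|\chi_j|\le\tau/2$. Entries with $z_{ij}=-2$ remain inactive, so Lemma 5.2(a) gives
$$F(\theta')-Y=U\psi+\sum_j\chi_ja_ja_j^\top+O(\delta).$$
We have $\|\psi\|\le1+\tau\sqrt{m_q}\le2$, so the first term has norm at most $2\sqrt2\,q$. By property 1 of Lemma 5.1, the second lies between $-I/2$ and $I/2$ in the semidefinite order, so its norm is at most $q/2$. For small $\delta$ it follows that
$$R^{(0)}_r(\theta)\le8q^2.\tag{4}$$

Now move along the direction in Lemma 5.2(b). While $s(p)<\tau$, we have exactly $F-Y=-s(p)V$. The slope of the loss is then $s(p)s'(p)\|V\|^2/r$. Put
$$\Gamma=\frac{G\sqrt{m_q}}{3\mu}\ge\frac{q\nu}6.$$
For $p<1/\mu$, the function $s$ takes every value in $[0,\min\{q,\Gamma\}/m_q)$, and $s'/\mu\ge\Gamma/m_q$. Since $\|V\|\ge m_q/2$,
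$$R^{(1)}_\rho(\theta)\ge\tfrac14\Gamma\min\{q,\Gamma\}\ge\frac{q^2}{144}\min\{\nu,\nu^2\}.$$
Dividing by (4) finishes the proof. ∎

### B.3. Proof of Proposition 4.2

**Upper bound.** Put $\mathcal L=L^{\rm sam}_{(1+\varepsilon)\rho}(\theta)$ and fix $\theta'=\theta+\xi\in B(\theta,\rho)$. Let $\xi_j$ be the part of $\xi$ belonging to unit $j$, including its outgoing weights.

At most three units have $\|\xi_j\|^2>\rho^2/4$. Make each of them a group by itself. Collect the other units greedily, closing a group as soon as its squared displacement exceeds $\rho^2/4$. This gives at most four further groups, each with displacement at most $\rho/\sqrt2$.

Each group defines a two-layer network, to which we give the output bias of $\theta$. Its increments are increments of $F$ with all other units frozen at $\theta$. They are therefore at most $2\sqrt{2\mathcal L}$ within distance $(1+\varepsilon)\rho$ of its parameters at $\theta$.

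Apply Lemma B.2 to each group at its displaced parameters. For the first kind of group use $s=\varepsilon\rho$ and $\gamma=4$, which is valid at width one. For the second kind use $s=\rho/4$ and $\gamma=4\kappa$, noting that $1/\sqrt2+1/4<1$. The derivative of $F$ is the sum of the derivatives of the groups, with the output-bias direction assigned to any one of them. Hence
$$\rho\,\|F'(\theta';v)\|\le C(\kappa+1/\varepsilon)\sqrt{\mathcal L}.$$
Multiplying by $\|F(\theta')-Y\|\le\sqrt{2\mathcal L}$ gives the upper bound.

**Lower bound.** First, $\operatorname{Gap}(1+\varepsilon)\ge\operatorname{Gap}(2)\asymp\kappa$. Next, take one sample $x=y=0$ and $f=a\sigma(b)+c$ at $(a,b,c)=(T,-(1-\varepsilon)\rho,0)$. As $T\to\infty$,
$$R^{(0)}_{(1+\varepsilon)\rho}\le(2+o(1))T^2\varepsilon^2\rho^2,\qquad R^{(1)}_\rho\ge T^2\varepsilon\rho^2.$$
Thus $\operatorname{Gap}(1+\varepsilon)\ge1/(2\varepsilon)$. ∎

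### B.4. Proof of Theorem 4.3

**Upper bound.** Equation (3) with $r=\rho$ gives $\hat L(\theta+\xi)\le\frac12\Lambda^2\|\xi\|^2$ for small $\xi$. Hence $\lambda_{\max}\le\Lambda^2$.

**Optimality for $R^{(0)}$.** Take the network of Appendix B.2 with $D=2$. No preactivation vanishes at $\theta$, so the loss is smooth nearby. Lowering all hidden biases equally shows that $r^2\lambda_{\max}\ge\|V\|^2/m_q\ge q^3/4$. By (4),
$$r^2\lambda_{\max}/R^{(0)}_r\ge q/32\ge\kappa^2/96.$$

**Optimality for $R^{(1)}$.** Choose $q$ as before, but without the constraint from $n$. For a large integer $T$, use samples $(i,k)$ with $k\in\{\pm1,\dots,\pm T\}$. Set $z_{(i,k),j}=ka_{ji}/T^2$ if $a_{ji}\ne0$, and $-2$ otherwise. Apply Lemma 5.2 with $D=2$ and $\delta$ small in terms of $T$ and $q$, and set $Y=F(\theta)$. Each $k>0$ reproduces the previous activation pattern, so $r^2\lambda_{\max}\ge Tq^3/4$.

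Consider a point of $B(\theta,r)$ where no preactivation vanishes, as is the case almost everywhere. Below, implied constants depend only on $q$. By Lemma 5.2(a), the residual of sample $(i,k)$ is $(Ut_+)_i+O(1/T)$.

Let $T_j\le2T$ count the $k$ with $k/T^2+t_j>0$. If $a_{ji}\ne0$, the number of $k$ for which unit $j$ is active on $(i,k)$ differs from $T_j$ by at most one. Indeed, the range of $k$ is symmetric, and the preactivation error is less than half the spacing $1/T^2$. With $U^*$ the adjoint of $U$, the derivative in the bias of unit $j$ therefore satisfies
$$r\,\partial_{b_j}\hat L=T_j\,(U^*Ut_+)_j+O(1).$$
All other partial derivatives, multiplied by $r$, tend to zero uniformly with $\delta$. Property 2 of Lemma 5.1 now gives $R^{(1)}_r\le4Tq^2+O(1)$. For large $T$,
$$r^2\lambda_{\max}/R^{(1)}_r\ge q/17\ge\min\{K^{1/2},m^{1/3}\}/51.$$
The matching upper bound follows from $R^{(0)}_r\le R^{(1)}_r$. ∎

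### B.5. Proof of Theorem 4.4

**Upper bound.** Let $p_i$ be the softmax output and $\ell_i$ the loss on sample $i$. Put $\mathcal L=L^{\rm sam}_{2\rho}(\theta)$ and fix $\theta'\in B(\theta,\rho)$. In Lemma B.1(ii) take $d_i=\|p_i(\theta')-y_i\|_1$. Pinsker's inequality gives $d_i\le\min\{2,\sqrt{2\ell_i(\theta')}\}$.

The gradient of $\ell_i$ in the logits is $p_i-y_i$, whose entries sum to zero. By Lemma B.2 with $s=\rho$,
$$\rho\,|\hat L'(\theta';v)|\le\rho\,N_\infty\big(F'(\theta';v)\big)\le8G\,\Omega.$$

To bound $\Omega$, put $H_i=\log(p_i/y_i)$ entrywise. Using $\log u\le u-1$, at every parameter we have
$$\eta\|H_i\|_1\le\sum_ky_{ik}|H_{ik}|=\ell_i+2\sum_ky_{ik}(H_{ik})_+\le\ell_i+\|p_i-y_i\|_1\le\ell_i+\sqrt{2\ell_i}.$$
For $\theta''\in B(\theta,2\rho)$ it follows that
$$\eta\,d_i\|H_i(\theta'')\|_1\le2\ell_i(\theta'')+2\sqrt{\ell_i(\theta')\ell_i(\theta'')}\le3\ell_i(\theta'')+\ell_i(\theta').$$
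Since $\|Ph\|_1\le2\|h\|_1$, this gives $N_1(H(\theta''))\le8\mathcal L/\eta$. The increments of $PF_i$ and $PH_i$ coincide, so $\Omega\le16\mathcal L/\eta$. The upper bound follows.

**Lower bound.** Take one sample whose label $y$ has first entry $\eta$. Put $T=6/\eta$ and $u_0=1+\log(1/\eta)$. Apply Lemma 5.2 with $m=1$, $a_1=-Te_1$ and $z=u_0/T<1/6$. Choose the output bias so that the logits at $\theta$ are $\log y$.

Adding $u$ to the first logit gives the loss
$$\varphi(u)=\log(1-\eta+\eta e^u)-\eta u.$$
By Lemma 5.2(a), the logits on $B(\theta,r)$ are within $O(\delta)$ of this form with $-T\le u\le u_0$. On that interval $\varphi\le6$, so $R^{(0)}_r\le7$ for small $\delta$.

Along the direction in Lemma 5.2(b), $u=Ts(p)$ reaches $u_0$ at some $p<1/2$. Also
$$\varphi'(u_0)=\frac e{1-\eta+e}-\eta>\frac15 .$$
Therefore $R^{(1)}_{r/2}\ge\frac12\cdot\frac15\cdot\frac{TG}3=\frac G{5\eta}$, and $\operatorname{Gap}(2)\ge G/(35\eta)$. ∎
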